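# Growing Random Graphs with Set Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_{n,m,\Delta}$ be a uniform random graph with $n$ vertices, $m$ edges and all degrees in a fixed set $\Delta$ with at least two elements. We ask whether these graphs can be nested as $m$ increases, each remaining exactly uniform. Here $n$ is large and $2m/n$ ranges over an arbitrary compact subinterval of $(\min\Delta,\max\Delta)$. We prove that this is possible if and only if $\Delta=\mathbb Z_{\ge0}$ or $\Delta=\{0,1,\dots,d\}$ with $d\le 10$. For $\Delta=\{0,\dots,d\}$ with $d\ge11$ we find two explicit thresholds $\beta_-<\beta_+$. Edge-by-edge growth is possible on compact sets of densities $m/n$ in $[0,d/2)\setminus[\beta_-,\beta_+]$, and impossible on compact subsets of $(\beta_-,\beta_+)$. For example, $\beta_-\approx3.40$ and $\beta_+\approx4.71$ when $d=11$.

## 1 Introduction

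### 1.1 Is the Phase Transition Part of an Evolution?

The Erdős–Rényi graphs $G(n,m)$ are snapshots of a single process, which adds edges in random order. This is why one can speak of the birth of the giant component, or of the moment when planarity is lost.

Dovgal and Ravelomanana [DR17] showed that restricting the degrees to a set $\Delta\ni1$ moves the phase transition from $m=n/2$ to an explicit point $m=\alpha(\Delta)n$. Frieze and Tkocz [FT19] also treated the case $\Delta=\{0,\dots,d\}$. The transition is described in [DR17] as accelerated or postponed, and is compared with that of Achlioptas processes. However, the model is defined separately for each $m$. Is there a growing graph behind it?

Two lines of work are close to this question.

- *Degree-restricted processes.* The $d$-process [RW92] repeatedly adds a uniformly chosen edge that keeps all degrees at most $d$. It does not preserve uniformity. Its final graph is not even contiguous to the uniform model for far-from-regular degree sequences [MSW22], or for regular ones with $d\ge31$ [HM26].
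- *Increasing couplings.* Exactly uniform growth is known for $d$-ary trees [LW04] and for some planar maps [CS21]. Conditioned branching trees with log-concave offspring laws can also be grown exactly [Fle24]. Couplings of random regular graphs in which inclusion holds with high probability are studied in [HLM+25].

In the language of posets, we are asking for the normalized matching property (see [KN07]) between levels of the family of graphs with degrees in $\Delta$. We know of no earlier result on this question for a constrained $\Delta$, apart from the trivial case of matchings.

The results on trees suggest a positive answer for every $\Delta=\{0,\dots,d\}$. We show that this is true only up to $d=10$, a number that comes from the discriminant $(d-2)(d-10)$. For larger $d$ we determine the interval of densities on which growth is impossible.

To construct the couplings, we first find edge weights that preserve uniformity to first order at *every* graph, including atypical ones. We then remove the remaining error exactly. The weights come from Stein's equation for a truncated Poisson law. The correction uses the generator method of Barbour [Bar88] and path coupling [BD97].

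### 1.2 Preliminaries

Let $\mathcal G_{n,m,\Delta}$ be the set of simple graphs on $[n]$ with $m$ edges and degrees in $\Delta$, where $|\Delta|\ge2$. Let $p$ be the greatest common divisor of the differences of elements of $\Delta$. Call $m$ *admissible* if $p$ divides $2m-n\min\Delta$. Put
$$\omega(z)=\sum_{i\in\Delta}\frac{z^i}{i!},\qquad \phi_0(z)=\frac{z\omega'(z)}{\omega(z)},\qquad \phi_1(z)=\frac{z\omega''(z)}{\omega'(z)} .$$

De Panafieu and Ramos [dPR16, Theorem 1] proved the following. If $m$ is admissible, $2m/n$ stays in a compact subset of $(\min\Delta,\max\Delta)$, and $\phi_0(z)=2m/n$, then
$$|\mathcal G_{n,m,\Delta}|=\frac{(2m)!}{2^m m!}\,\frac{\omega(z)^n}{z^{2m}}\,\frac{p\,e^{-\phi_1(z)/2-\phi_1(z)^2/4}}{\sqrt{2\pi nz\phi_0'(z)}}\,\bigl(1+O(n^{-1})\bigr).\tag{1}$$

For random graphs, write $G\preceq G'$ if they can be coupled so that $G\subseteq G'$ always holds. Couplings of consecutive members of a sequence can be glued into one increasing Markov chain.

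We call $\Delta$ *evolvable* if, for every compact interval $I\subset(\min\Delta,\max\Delta)$ and all large $n$,
$$G_{n,m,\Delta}\preceq G_{n,m',\Delta}\quad\text{for all admissible } m<m' \text{ with } 2m/n,\ 2m'/n\in I .$$

**Bounded degrees.** Except in Section 2.2, we take $\Delta=\{0,\dots,d\}$ with $d\ge2$, and abbreviate to $\mathcal G_m$ and $G_m$. Let $\mathcal G=\bigcup_m\mathcal G_m$. A vertex is *saturated* if its degree is $d$. A non-edge $e$ is *addable* to $G$ if $G+e\in\mathcal G$. Define
$$x(z)=z-\phi_1(z)=\frac{z^d}{(d-1)!\,\omega'(z)},\qquad \lambda(z)=\frac{z^2}{\phi_0(z)}=z\Bigl(1+\frac{x(z)}d\Bigr),$$
$$\Lambda(z)=z\bigl(d-\phi_1(z)\bigr)=\lambda(z)\bigl(d-\phi_0(z)\bigr).$$

By Lemma 4, $\Lambda$ is increasing when $d\le10$. When $d\ge11$ it has one local maximum $z_1$ and one local minimum $z_2>z_1$, and it returns to the value $\Lambda(z_1)$ at a unique $z_3>z_2$. The thresholds are given by
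$$\begin{cases}\phi_1(z_1)+z_1\phi_1'(z_1)=d,\\ \phi_0(z_1)=2\beta_-,\end{cases}\qquad \begin{cases}\Lambda(z_3)=\Lambda(z_1),\\ \phi_0(z_3)=2\beta_+.\end{cases}$$

When $n$ and $m$ are given, $z$ denotes the solution of $\phi_0(z)=2m/n$, and $\lambda$ without an argument means $\lambda(z)$. The positive constants $c,C$ may change from line to line. They are uniform in $n$, and in $m/n$ over the compact set under consideration.

**Local weights.** A *local weight of radius $\rho$* is a function $\tau(G,e)$, for $e\in G\in\mathcal G$, that depends only on the isomorphism class of the $\rho$-neighbourhood of the distinguished edge $e$. A *type* is the indicator of one such class. Put
$$X_\tau(G)=\frac1n\sum_{e\in G}\tau(G,e),\qquad Y_\tau(G)=\frac1{n^2}\sum_{e\text{ addable}}\tau(G+e,e),\qquad W_\tau=X_\tau-\lambda Y_\tau .$$

Write $\nabla_eS(G)=S(G)-S(G-e)$. An isomorphism-invariant function $S$ on $\mathcal G$ is *smooth* if, for all $G$ and all $e'\in G$,
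$$|S(G)|\le C,\qquad|\nabla_{e'}S(G)|\le C/n,\qquad\sum_{e\in G-e'}|\nabla_e\nabla_{e'}S(G)|\le C/n .$$

The functions $X_\tau$ and $Y_\tau$ are smooth. Indeed, the $O(1)$ edges $e$ near $e'$ contribute $O(1/n)$ each to the last sum. Any other $e$ contributes nothing for $X_\tau$. It contributes $O(1/n^2)$ for $Y_\tau$, since only $O(1)$ pairs have one end near $e$ and the other near $e'$.

Averages of local functions over vertices are smooth for the same reason. By Taylor's formula, a function of boundedly many smooth functions is smooth if its derivatives up to order two are bounded.

A *balanced rule* consists of smooth functions $\gamma_\tau$, indexed by the types of a fixed radius, and a smooth function $S$, such that
$$\gamma_\tau\ge c\quad\text{and}\quad\sum_\tau\gamma_\tau W_\tau=S/n\qquad\text{on all of }\mathcal G_m.\tag{2}$$

**Structure of the Article.** Section 2 states the results and derives them from the lemmas in the appendices. Section 3 evaluates the thresholds. Appendix A contains the analytic tools. Appendix B turns a balanced rule into an exact coupling. Appendix C supplies the estimate needed to reach $\beta_-$.

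## 2 Evolution of Random Graphs with Degree Constraints

### 2.1 Thresholds for Bounded Degrees

**Theorem 1.** Let $\Delta=\{0,\dots,d\}$ with $d\ge2$.

1. Let $I\subset[0,d/2)$ be compact. If $d\ge11$, assume that $I$ is disjoint from $[\beta_-,\beta_+]$. Then $G_{m-1}\preceq G_m$ for all large $n$ and all $m\ge1$ with $m/n\in I$. The coupling can be chosen so that, given $G_{m-1}$, every addable edge is added with probability $\Theta(n^{-2})$.
2. Let $d\ge11$ and $2m/n\to\phi_0(z_*)$, where $z_1<z_*<z_3$. Then there are graphs $H=H_n$, each a disjoint union of $\Theta(n)$ copies of $K_{d+1}$, such that
$$\frac{\mathbb P(H\subseteq G_m)}{\mathbb P(H\subseteq G_{m-1})}\longrightarrow\frac{\Lambda(z_*)}{\Lambda(z_1)}<1 .$$
Hence $G_{m-1}\preceq G_m$ fails for large $n$ whenever $m/n$ lies in a fixed compact subset of $(\beta_-,\beta_+)$.

*Proof of part 2.* By (1), uniformly on compact subsets of $0<2m/n<d$,
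$$|\mathcal G_{n,m,\Delta}|/|\mathcal G_{n,m-1,\Delta}|\sim(2m-1)z^{-2}\sim n/\lambda(z).$$
Define $\delta\in(0,1)$ by $(1-\delta)(d-\phi_0(z_1))=d-\phi_0(z_*)$. Let $H$ be a fixed union of $\lfloor\delta n/(d+1)\rfloor$ disjoint copies of $K_{d+1}$ in $[n]$.

The vertices of $H$ are saturated. Thus $\mathbb P(H\subseteq G_m)=|\mathcal G_{n',m',\Delta}|/|\mathcal G_{n,m,\Delta}|$, where $n'\sim(1-\delta)n$ and $dn'-2m'=dn-2m$. In particular $2m'/n'\to\phi_0(z_1)$. The ratio in the theorem therefore tends to
$$(1-\delta)\,\frac{\lambda(z_*)}{\lambda(z_1)}=\frac{\Lambda(z_*)}{\Lambda(z_1)},$$
which is less than $1$ by Lemma 4. Containing $H$ is an increasing property, so no coupling exists. The statement for compact sets follows by taking subsequences. ∎

*Proof of part 1.* By Lemma 8 it suffices to construct a balanced rule. Let $q_i(G)$ be the proportion of vertices of degree $i$, and put
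$$s=1-q_d,\qquad\zeta=\lambda s,\qquad w_i=iq_i-\zeta q_{i-1}\quad(1\le i\le d).$$
Let $\tau_i(G,e)$ be the number of ends of $e$ that have degree $i$. Then $W_{\tau_i}=w_i+S_i/n$, where the smooth function $S_i$ accounts for pairs of vertices that are equal or already adjacent.

*First rule.* With $h_i,k_i$ from Lemma 6, set
$$\theta(z,\zeta)=\frac{\Lambda(\zeta)-\Lambda(z)}{d\,(\lambda(\zeta)-\lambda(z))},\qquad g_i=h_i(\zeta)+\theta(z,\zeta)\,k_i(\zeta).$$
Since $\lambda'>0$, the function $\theta$ extends analytically to $[0,\infty)^2$. Lemma 6 gives $\sum_ig_iw_i=0$ on $\mathcal G_m$.

Give the coefficient $g_i+g_j$ to each type whose distinguished edge has end degrees $i,j$. Then the identity in (2) holds with $S=\sum_i g_iS_i$. By Lemma 6, these coefficients are bounded away from zero wherever $\theta$ is.

If $d\le10$, or if $d\ge11$ and $z>z_3$, then Lemma 4 shows that $\theta(z,\zeta)>0$ for all $\zeta\ge0$. Since $\zeta\le\lambda$, compactness finishes these cases.

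It remains to treat $d\ge11$ and $z\le z_1-\delta$, with $\delta>0$ fixed. Here $\theta>0$ for $\zeta\le z_1$. By compactness there is $\delta'>0$ such that $\theta\ge c$ for $\zeta\le z_1+\delta'$.

*Second rule.* Let $\tau$ run over the types of the radius given by Lemma 9. Put
$$A=\sum_\tau(W_\tau)_+^4,\qquad B=-\sum_\tau W_\tau,\qquad\gamma_\tau=A+B\,(W_\tau)_+^3 .$$
These functions are smooth, and $\sum_\tau\gamma_\tau W_\tau=-AB+BA=0$. On graphs in $\mathcal G_m$ with $\zeta\ge z_1$, Lemma 9 gives $A\ge c$, while
$$B=-\frac12\sum_iW_{\tau_i}=\frac{\zeta^2-z^2}{2\lambda}+O(1/n)>0 .$$
So $\gamma_\tau\ge c$ on these graphs.

Finally, take a $C^\infty$ cutoff $\chi(\zeta)\in[0,1]$ equal to $1$ for $\zeta\le z_1$ and to $0$ for $\zeta\ge z_1+\delta'$. Then $\chi$ times the first rule plus $1-\chi$ times the second is a balanced rule. ∎

### 2.2 Classification of Degree Sets

**Theorem 2.** A set $\Delta\subseteq\mathbb Z_{\ge0}$ with $|\Delta|\ge2$ is evolvable if and only if $\Delta=\mathbb Z_{\ge0}$ or $\Delta=\{0,\dots,d\}$ with $1\le d\le10$.

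*Proof.* For $\mathbb Z_{\ge0}$ and for $\{0,1\}$, adding a uniformly chosen allowed edge preserves uniformity. Theorem 1 settles $\{0,\dots,d\}$ for $d\ge2$.

For every other $\Delta$ we give arbitrarily large graphs with degrees in $\Delta$ and a fixed average degree in $(\min\Delta,\max\Delta)$. None of them has a spanning subgraph with degrees in $\Delta$ and exactly $p$ fewer edges. This rules out $G_{n,m-p,\Delta}\preceq G_{n,m,\Delta}$.

If $k=\min\Delta\ge1$, choose $\ell\in\Delta$ with $\ell>k$. Take equally many disjoint copies of $K_{k,\ell}$ and $K_{k+1}$. Every edge has an end of degree $k$, so no edge can be deleted.

If $0\in\Delta$, there is $\ell\ge2$ in $\Delta$ with $\ell-1\notin\Delta$. Fix an $\ell$-regular graph of girth greater than $p$ [ES63]. Place copies of it on half of the vertices and leave the other vertices isolated. A nonempty set of edges that can be deleted has no vertex of degree one. It therefore contains a cycle, and so has more than $p$ edges. ∎

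### 2.3 Growth through the Critical Window

The threshold of [DR17] is $\alpha=\phi_0(\widehat z)/2$, where $\phi_1(\widehat z)=1$.

**Corollary 3.** For every fixed $d\ge3$ there is $\varepsilon>0$ such that, for large $n$, the graphs $G_m$ with $0\le m\le(\alpha+\varepsilon)n$ can be realized as one process that adds an edge at each step.

*Proof.* We have $\alpha<d/2$. For $d\ge11$, Lemma 5 gives $\phi_1(z_1)\ge d/2>1$, so $\alpha<\beta_-$. Apply Theorem 1. ∎

In this range, the probabilities of being nonplanar and of having a complex component, which are studied in [DR17], are therefore non-decreasing in $m$. They are the distribution functions of hitting times.

## 3 Values of the Thresholds

For $d=11$, numerical evaluation gives $z_1\approx7.18$ and $z_3\approx13.74$. Hence $\beta_-\approx3.40$ and $\beta_+\approx4.71$, out of a maximal density of $5.5$. As $d\to\infty$,
$$\beta_-=\frac d4+o(1),\qquad\beta_+=\frac d2-\frac{2+o(1)}d .$$

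To see this, use the notation of Appendix A. Since $z_1\le0.684d$, the value $x(z_1)$ is exponentially small. The equation $N(z_1)=0$ then gives $z_1=d/2+o(1)$ and $\Lambda(z_1)\sim d^2/4$.

Next, $a(z_3)\le a(d-1)<\sqrt d$ and $\Lambda=z(1+a)$, so $z_3\ge cd^{3/2}$. This forces $a(z_3)\to0$ and $z_3\sim d^2/4$. Finally, $d-\phi_0(z_3)=\Lambda(z_3)/\lambda(z_3)\sim d/z_3$.

**Conclusion.** We have classified the degree sets for which the uniform model is an evolution, and found the densities at which growth breaks down and resumes for bounded degrees. Three questions remain open.

- The obstruction in Theorem 1 is a very unlikely event. Does it disappear if inclusion is only required with high probability?
- What happens in the immediate vicinity of $\beta_\pm$?
- For $d\le10$, can growth be continued to within $O(1)$ edges of a regular graph?

## Appendix A. Analytic Tools

### A.1 The Shape of $\Lambda$

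Put $a=d-1-\phi_1$ and $N=\Lambda'$. The value $\phi_1(z)$ is the mean of a Poisson$(z)$ variable conditioned to be less than $d$. So $a$ decreases strictly from $d-1$ to $0$. Differentiating $x$ and using $z=d-1-a+x$, we get
$$zx'=x(1+a),\qquad V:=-za'=\phi_1-ax,\qquad N=a(x+2)-(d-2).\tag{3}$$
In particular $x$ is increasing, $\lambda'>0$ and $\phi_1\ge ax$. Differentiating once more gives
$$zN'=-2V+x\bigl(a(1+a)-V\bigr)=\Bigl(x+2+a-\frac1a\Bigr)N-\frac{1+a}a\,Q(a),\tag{4}$$
where
$$Q(a)=2a^2-(d-2)(a-1).$$
The discriminant of $Q$ is $(d-2)(d-10)$. For $d\ge11$, let $a_-<a_+$ be its roots.

**Lemma 4.** If $2\le d\le10$, then $N>0$ on $[0,\infty)$. If $d\ge11$, then $N$ has exactly two zeros on $[0,\infty)$, and they satisfy $z_1<d-1<z_2$. It is negative between them and positive elsewhere, and $a(z_1)>a_+$.

*Proof.* We have $N(0)=d$. Also $N>0$ for large $z$, because $\Lambda$ is rational and $\Lambda(z)>z$. By (4), multiplying $N$ by a positive integrating factor gives a function $\widetilde N$ on $(0,\infty)$ whose derivative has the sign of $-Q(a(z))$.

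If $d\le10$, then $Q\ge0$, so $\widetilde N$ is non-increasing. It is eventually positive, hence positive everywhere.

If $d\ge11$, then $\widetilde N$ decreases while $a>a_+$, increases while $a_-<a<a_+$, and then decreases. It is positive near $0$ and on the whole last stretch. All the claims therefore follow once we show $N(d-1)<0$.

Put $k=d-1$. At $z=k$ we have
$$a=x=\frac k{\Sigma_k},\qquad\Sigma_k=\sum_{j=0}^k\frac{k!}{(k-j)!\,k^j},\qquad N=(x+1)^2-k .$$
So we need $\Sigma_k>\sqrt k+1+1/(\sqrt k-1)$.

For $k=10,11,12$, the left side exceeds $4.66,\ 4.85,\ 5.03$ respectively, while the right side is below $4.63,\ 4.75,\ 4.87$.

For $k\ge13$ we use the inequality of Ramanujan, Szegő and Watson (see [FGKP95]),
$$\sum_{j<k}\frac{k^j}{j!}+\frac12\,\frac{k^k}{k!}\ge\frac{e^k}2 .$$
With Stirling's bound it gives $\Sigma_k\ge\sqrt{\pi k/2}+\frac12$. This suffices, since $(\sqrt{\pi/2}-1)\sqrt k>0.91$ and $\frac12+1/(\sqrt k-1)<0.89$. ∎

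**Lemma 5.** Let $d\ge11$. Then $\phi_1(z_1)\ge d/2$ and $z_1\le0.684d$. For $z_1\le\zeta\le\lambda(z_1)$ we have
$$\zeta\le1.07z_1\le0.74d,\qquad x(\zeta)\le1.14,\qquad a(\zeta)\ge0.27(d-1),$$
and $\Lambda(z_1)-\Lambda(\zeta)\le(\zeta-z_1)^2$.

*Proof.* Write $x_1=x(z_1)$ and $a_1=a(z_1)$. By (3), $a_1=(d-2)/(x_1+2)$.

We first show $x_1<0.77$. For $d\ge12$, Lemma 4 gives $x_1<(d-2)/a_+-2=2a_--2\le3-\sqrt5$. For $d=11$ we compute $x(7.5)=0.7465\ldots$, so $N(7.5)<3.25\cdot2.75-9<0$. Hence $z_1<7.5$ and $x_1<0.75$.

It follows that $0.361(d-2)\le a_1\le(d-2)/2$. Thus $\phi_1(z_1)\ge d/2$ and
$$z_1=d-1-a_1+x_1\le0.639d+0.492\le0.684d .$$
Since $\zeta\le z_1(1+0.77/d)$, we get the bounds on $\zeta$, and also $\zeta-z_1\le0.53$. As $a'=x'-1\ge-1$,
$$a(\zeta)\ge0.361(d-2)-0.53\ge0.27(d-1).$$
Integrating the first equation in (3) gives
$$x(\zeta)\le x_1(\zeta/z_1)^{1+a_1}\le0.77\,e^{0.385}<1.14 .$$

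On $[z_1,\lambda(z_1)]$ we have $a(a+2)\ge0.27\cdot4.7\,(d-1)\ge d-1$. Hence $V\le d-1-a\le a(1+a)$. By (4), $N'\ge-2V/z\ge-2$ on this interval. Integrating twice from $z_1$ gives the last claim. ∎

### A.2 Weights Depending on Degrees

For $1\le i\le d$ define
$$h_i(\zeta)=\frac{(i-1)!}{\zeta^i}\sum_{j<i}\bigl(\phi_1(\zeta)-j\bigr)\frac{\zeta^j}{j!},\qquad k_i(\zeta)=\frac{(i-1)!}{\zeta^i}\,x(\zeta)\sum_{j<i}\frac{\zeta^j}{j!}.$$

**Lemma 6.** These functions are analytic on $[0,\infty)$. They satisfy $h_d=0$, $k_d=1$, $k_i\ge0$, and $h_i\ge a/(d-1)$ for $i<d$. For every $G\in\mathcal G_m$, with $\zeta$ and $w_i$ as in Section 2.1,
$$\sum_ih_i(\zeta)w_i=\frac{\Lambda(\zeta)-\Lambda(z)}{\lambda(z)},\qquad\sum_ik_i(\zeta)w_i=-d\,\frac{\lambda(\zeta)-\lambda(z)}{\lambda(z)} .$$

*Proof.* The sum in $h_i$ equals $\sum_{j=i}^{d-1}(j-\phi_1)\zeta^j/j!$, and $x=O(\zeta^d)$. This gives analyticity at $0$ and $h_d=0$. The claims on $k_i$ follow from the formula for $x$.

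For $0\le i<d$, with $ih_i$ and $ik_i$ read as zero when $i=0$,
$$\zeta h_{i+1}=ih_i+\phi_1-i,\qquad\zeta k_{i+1}=ik_i+x .$$
Summation by parts gives
$$\sum_ih_iw_i=\sum_{i<d}q_i\bigl(i-\phi_1(\zeta)\bigr)=s\bigl(d-\phi_1(\zeta)\bigr)-\bigl(d-\phi_0(z)\bigr),$$
$$\sum_ik_iw_i=d-s\bigl(d+x(\zeta)\bigr).$$
Substituting $s=\zeta/\lambda(z)$ yields the two identities.

For the lower bound, let $\zeta>0$ and $h=a/(d-1)$. The recurrence gives $h_{d-1}=h$. If $i\ge\phi_1$ and $h_{i+1}\ge h$, then
$$ih_i\ge\phi_1h+(i-\phi_1)\ge ih .$$
This covers the indices $i\ge\phi_1$ by downward induction. If $i+1\le\phi_1$, and either $i=0$ or $h_i\ge h$, then
$$\zeta h_{i+1}\ge\phi_1h+(\phi_1-i)(1-h)\ge\phi_1h+\frac{\phi_1}{d-1}\ge(\phi_1+x)h=\zeta h ,$$
where we used $\phi_1\ge ax$. This covers the remaining indices by upward induction. ∎

## Appendix B. From Balanced Rules to Exact Couplings

Throughout this appendix, $1\le m\le(d/2-\varepsilon)n$ and $n$ is large. Every graph with at most $m$ edges then has at least $cn$ unsaturated vertices. For a function $f(G,e)$ on pairs $e\in G\in\mathcal G_m$, put
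$$Df(G)=\sum_{e\in G}f(G,e),\qquad Uf(H)=\sum_{e\text{ addable to }H}f(H+e,e)\quad(H\in\mathcal G_{m-1}).$$

### B.1 Removing a Lipschitz Error

**Lemma 7.** Let $F:\mathcal G_m\to\mathbb R$ be isomorphism-invariant, with $|F(G)-F(G')|\le L\,|G\triangle G'|$. Then there is a function $b$ with
$$Db=F-\mathbb EF(G_m),\qquad Ub=0,\qquad|b|\le CL .$$

*Proof.* A *pivot* moves one end of an edge to another vertex, provided that the result is in $\mathcal G_m$.

Any $G,G'\in\mathcal G_m$ are joined by $O(|G\triangle G'|)$ pivots. To see this, take $uv\in G'\setminus G$. Each saturated end of $uv$ lies on an edge of $G\setminus G'$. Choose one or two edges of $G\setminus G'$ that cover the saturated ends. Move each of them to a pair of distant unsaturated vertices, and then move one of them to $uv$. This takes at most six pivots and increases $|G\cap G'|$.

Let $\mathcal L$ be the generator that performs each pivot at rate one. It is symmetric and irreducible. So $-\mathcal L\Phi=F-\mathbb EF(G_m)$ has a unique solution of mean zero, and this solution is isomorphism-invariant. Set
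$$b(G,e)=\sum_{G'\text{ obtained by a pivot of }e}\bigl(\Phi(G)-\Phi(G')\bigr).$$
Then $Db=-\mathcal L\Phi$, and $Ub=0$ by antisymmetry. Let $K$ be the largest change of $\Phi$ under one pivot. Since $|b|\le2nK$, it remains to prove $K\le CL/n$.

Encode graphs by sequences $\mathbf v\in[n]^{2m}$ with edges $v_{2i-1}v_{2i}$. A sequence is *valid* if it encodes a member of $\mathcal G_m$. The *move* $(j,y)$ sets $v_j=y$ if the result is valid, and does nothing otherwise. Call the move *forbidden* if it would create a loop or a multiple edge. For each $j$, at most $d+1$ moves are forbidden.

Let $K'$ be the largest difference of $\Phi$ between two valid sequences that differ by exchanging two coordinates.

In both steps below, we pair the moves of two sequences that differ in at most two coordinates. For all but $O(1)$ pairs, either both moves are forbidden or neither is. We set aside $O(1)$ *exceptional* pairs, including all those for which this fails. After an exceptional pair the graphs differ in $O(1)$ edges, so their values of $\Phi$ differ by at most $CK$.

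*Step 1: $K\le C(L/n+K')$.* Choose $\mathbf v,\mathbf v'$ with $\Phi(\mathbf v)-\Phi(\mathbf v')=K$ that differ only in coordinate $i$. Say $v_i=u$ and $v_i'=w$. Pair each move with itself, and count $(i,u)$ and $(i,w)$ as exceptional.

At least $cn$ moves $(i,y)$ make the two sequences equal. A move accepted in both sequences, or in neither, leaves a difference of at most $K$.

A non-exceptional move accepted in only one sequence has target $u$ or $w$, so there are at most $4m$ of these. Suppose that $(j,w)$ is accepted only in $\mathbf v$; the case of target $u$ is symmetric. Let $\mathbf v''$ be $\mathbf v'$ with coordinates $i$ and $j$ exchanged. It is valid for all but $O(1)$ values of $j$, and we count those as exceptional. The updated $\mathbf v$ differs from $\mathbf v''$ in at most coordinate $i$. So the new difference of $\Phi$ is at most $K+K'$.

Summing over all moves,
$$-2L\le\mathcal L\Phi(\mathbf v)-\mathcal L\Phi(\mathbf v')\le-cnK+4mK'+CK ,$$
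which proves the claim for large $n$.

*Step 2: $K'\le C(L+K)/n$.* Suppose that $\mathbf v'$ is obtained from $\mathbf v$ by exchanging coordinates $i$ and $j$. Call $\deg v_i+\deg v_j$ the *size* of this pair. Let $K_t\ge0$ be the largest difference of $\Phi$ over pairs of size at most $t$.

We have $K_{2d}=K'$. We also have $K_2=0$, because exchanging two leaves gives an isomorphic graph.

Suppose $K_t>K_{t-1}$, and choose a pair attaining $K_t$. It has size $t\ge3$, and $v_i\ne v_j$. Pair the move $(\ell,y)$ in $\mathbf v$ with the move $(\ell',y)$ in $\mathbf v'$, where $\ell'$ is the image of $\ell$ under the transposition $(i\,j)$. The two degree sequences agree. So after a non-exceptional pair of moves, the sequences still differ by exchanging $i$ and $j$.

One of $v_i,v_j$ carries another edge end. Moving that end away lowers the size, and this can be done in at least $cn$ ways. At most $4m+2n$ moves raise the size. Therefore
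$$-4L\le-cn(K_t-K_{t-1})+Cn(K'-K_t)+CK .$$
It follows that
$$K'-K_{t-1}\le C(K'-K_t)+C(L+K)/n .$$
This also holds trivially when $K_t=K_{t-1}$. Iterating from $t=2d$ down to $t=3$ proves the claim.

Together the two steps give $K\le CL/n+CK/n$. Hence $K\le CL/n$ for large $n$. ∎

### B.2 The Coupling

**Lemma 8.** If a balanced rule exists, then $G_{m-1}\preceq G_m$ for large $n$. In the coupling, each addable edge is added with probability $\Theta(n^{-2})$.

*Proof.* By smoothness, $\gamma_\tau\ge c/2$ on $\mathcal G_{m-1}$. There are at least $cn^2$ addable edges, so $Z=\sum_\tau\gamma_\tau Y_\tau$ is bounded away from zero on $\mathcal G_{m-1}\cup\mathcal G_m$. Choose a smooth $\widetilde Z$ that equals $1/Z$ there. Put
$$\widetilde\gamma_\tau=\widetilde Z\gamma_\tau,\qquad f(G,e)=\sum_\tau\widetilde\gamma_\tau(G-e)\,\tau(G,e).$$
Then $c\le f\le C$ and $Uf=n^2$. By (2), on $\mathcal G_m$ we have $Df=n\lambda+F$, where
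$$F(G)=S(G)\widetilde Z(G)-\sum_\tau\sum_{e\in G}\nabla_e\widetilde\gamma_\tau(G)\,\tau(G,e).$$

This formula defines $F$ on all of $\mathcal G$. Deleting an edge $e'$ removes one term of the inner sum and changes $\tau(G,e)$ for $O(1)$ edges $e$. Each of these changes costs $O(1/n)$. By smoothness, all other changes also total $O(1/n)$. Passing through $G\cap G'$, we see that Lemma 7 applies with $L=C/n$.

With $b$ from that lemma, $f-b$ lies between two positive constants for large $n$. Moreover $U(f-b)=n^2$, and $D(f-b)$ is constant. So the probability measure on pairs $(G-e,G)$ that is proportional to $f-b$ has both marginals uniform. Its transition probabilities are $(f-b)/n^2$. ∎

## Appendix C. Graphs with Few Saturated Vertices

**Lemma 9.** Let $d\ge11$ and $\delta>0$. There are $\rho\ge1$ and $c>0$ such that the following holds for large $n$. If $z\le z_1-\delta$ and $G\in\mathcal G_m$ has $\zeta(G)\ge z_1$, then $W_\tau(G)\ge c$ for some type $\tau$ of radius $\rho$.

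*Proof.* Suppose not. Letting $\rho\to\infty$ and $c\to0$ fast enough, we obtain graphs with $n\to\infty$ along which $\limsup W_\tau\le0$ for every non-negative local weight $\tau$. Pass to a subsequence along which $z$ and the frequencies of all rooted balls converge. From now on $z,\lambda,\zeta,s,q_i,X_\tau,Y_\tau$ denote the limits. We have $z<z_1\le\zeta\le\lambda(z_1)$, so Lemma 5 applies.

The functional
$$R(\tau)=\lambda Y_\tau-X_\tau$$
is linear, and it is non-negative on non-negative local weights. Put
$$r_i=R(\tau_i)=\zeta q_{i-1}-iq_i\ge0,\qquad r=\sum_{i\le d}r_i=\frac{\zeta^2-z^2}\lambda>0,\qquad r_*=\sum_{i<d}r_i .$$
We prove that $r_*\le0.13\,r$ and $r\le6.5\,r_*$, which is a contradiction.

### C.1 The Bound $r_*\le0.13\,r$

Since $\Lambda(z)\le\Lambda(z_1)$, Lemmas 5 and 6 give
$$0.27\,r_*\le\sum_{i<d}h_i(\zeta)r_i=\frac{\Lambda(z)-\Lambda(\zeta)}\lambda\le\frac{(\zeta-z_1)^2}\lambda\le\frac{\zeta-z_1}{2z_1}\,r\le0.035\,r .$$

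### C.2 Peeling the Saturated Vertices

In any graph of $\mathcal G$, let $A_0$ be the set of saturated vertices. Let $A_{t+1}$ consist of the vertices of $A_t$ that have at least four neighbours in $A_t$. Let $\kappa_T(G,e)$ indicate that both ends of $e$ lie in $A_T$. We show that
$$R(\kappa_T)\to0\qquad(T\to\infty).\tag{5}$$

If $\tau$ indicates that $e$ lies on a cycle of bounded length, then $Y_\tau=0$, and hence $X_\tau=0$. So all but $o(n)$ balls of any fixed radius are trees.

Call $u$ *$t$-heavy* if it has degree $d-1$ and is the root of a complete ternary tree of depth $t$ whose other vertices are saturated. Let $\pi_t$ be the limiting proportion of $t$-heavy vertices, so that $\pi_0=q_{d-1}$. Suppose that $u,v$ are far apart and have tree-like neighbourhoods in $G$. If $u\in A_T$ in $G+uv$, then $u$ is $T$-heavy in $G$. Hence $R(\kappa_T)\le\lambda Y_{\kappa_T}\le\lambda\pi_T$.

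For $0\le j\le3$, let $M_j$ be the limit of $1/n$ times the number of tuples $(u;v_1,\dots,v_j)$ with the following properties:

- $u$ has degree $d-4+j$;
- the $v_i$ are distinct neighbours of $u$;
- each $v_i$ is $t$-heavy in $G-uv_i$.

For $j\ge1$, let $\tau(G,e)$ count these tuples with $uv_j=e$. Then $X_\tau=M_j$. Considering distant pairs with tree-like neighbourhoods gives $Y_\tau=M_{j-1}\pi_t$. Since $R(\tau)\ge0$, we get $M_j\le\lambda\pi_tM_{j-1}$. Also $M_0=q_{d-4}$ and $6\pi_{t+1}\le M_3$. Therefore
$$\lambda\pi_{t+1}\le\tfrac16\,\lambda q_{d-4}\,(\lambda\pi_t)^3.\tag{6}$$

Let $\mu_i$ be the mean of a Poisson$(\zeta)$ variable conditioned to be at most $i$. For $i<d$, the inequalities $r_j\ge0$ give
$$\lambda q_i=\frac{\zeta q_i}s\le\zeta\,\frac{\zeta^i/i!}{\sum_{j\le i}\zeta^j/j!}=\zeta-\mu_i .$$
Size-biasing the law with mean $\mu_{i+1}$ gives the law with mean $\mu_i$, shifted by one. So $\mu_{i+1}\le\mu_i+1$. As $\zeta-\mu_{d-1}=x(\zeta)\le1.14$, we obtain $\lambda\pi_0\le1.14$ and $\lambda q_{d-4}\le4.14$.

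Since $4.14\cdot1.14^2<6$, inequality (6) forces $\pi_t\to0$. This proves (5).

### C.3 The Bound $r\le6.5\,r_*$

Fix $T$. For an edge $e$ at a vertex $u$, define $J(G;u,e)$ as follows. Suppose that $u\in A_t\setminus A_{t+1}$ for some $t<T$, and that $u$ has $k\le3$ neighbours in $A_t$. Give the value $1.6$ to the edges leading to these neighbours, and the value $-1.6k/(d-k)$ to the other edges at $u$. For all other vertices $u$, put $J=0$.

Since $d\ge11$, we have $-0.6\le J\le1.6$. The values of $J$ at each vertex sum to zero. So the local weight
$$\sigma(G,uv)=J(G;u,uv)+J(G;v,uv)$$
has $X_\sigma=0$.

Let $R_j$ be the value of $R$ on the indicator that exactly $j$ ends of the edge are saturated. If both ends are saturated and they are not both in $A_T$, the end peeled first contributes $1.6$, so $\sigma\ge1$. If both ends are in $A_T$, or neither is saturated, then $\sigma=0$. If exactly one is saturated, then $\sigma\ge-0.6$. Thus
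$$R(\sigma)\ge R_2-0.6R_1-R(\kappa_T).\tag{7}$$

For an upper bound, define
$$\psi_n(G,e)=\frac\lambda{dn}\sum_{\substack{u\in e\\ \deg u=d-1}}\ \sum_{v:\ uv\text{ addable}}\bigl[J(G+uv;u,uv)-J(G+uv;u,e)\bigr].$$
Along our sequence, and for its graphs with one edge added, $\psi_n$ is uniformly $o(1)$-close to a fixed local weight $\psi$. Indeed, for $v$ far from $u$, the bracket depends only on bounded balls around $u$ and $v$, and the frequencies of the balls around $v$ converge. The weight $\psi$ has three properties.

- We have $|\psi|\le2.2\,(\zeta/d)\,\tau_{d-1}$, since there are at most $sn$ choices of $v$.
- We have $X_\psi=\lambda Y_\sigma$. Indeed, summing the bracket over the $d-1$ edges $e$ at $u$ gives $d\,J(G+uv;u,uv)$.
- We have $Y_\psi=0$. The sum defining $Y_{\psi_n}$ runs over ordered pairs of edges added at a vertex of degree $d-2$, and the bracket is antisymmetric in this pair.

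Consequently, by Lemma 5,
$$R(\sigma)=\lambda Y_\sigma=R(-\psi)\le2.2\cdot0.74\;r_{d-1}\le1.63\,r_* .$$
Also $R_1\le2R_0+R_1=r_*$. Letting $T\to\infty$ in (7) and using (5), we get $R_2\le2.23\,r_*$. Finally,
$$r=2(R_0+R_1+R_2)\le2r_*+2R_2\le6.5\,r_* .$$
Since $6.5\cdot0.13<1$ and $r>0$, this contradicts Section C.1. ∎
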